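# Mind the constants: The exact price of benign overfitting in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $d$, minimum-norm interpolation of noisy data with a standard Sobolev kernel is inconsistent. Haas, Holzmüller, von Luxburg and Steinwart restored consistency by adding a thin spike to the kernel. This can leave the function space unchanged and alter only the constants of a norm equivalence. We determine how much these constants can buy. If the squared kernel norm is within a factor $\kappa$ of the squared $H^s$ norm, then the excess risk on large samples is at least of order $\kappa^{-d/(4s-d)}$, for every kernel chosen independently of the sample. For $d\ge3$ or $s<d$, spiky-smooth kernels attain this bound. In the space of the ReLU neural tangent kernel, the bound is $\kappa^{-d/(d+2)}$, where earlier work gives $\kappa^{-d}$. Kernels that depend on the training inputs can do better, and their sharp exponent is $d/(2s)$. Finally, we find the optimal risk of wide two-layer networks whose activation is ReLU plus a fluctuation of small slope and given curvature. No such fluctuation yields a rate faster than $n^{-1/(d+1)}$.

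## 1 Introduction

An estimator overfits benignly if it interpolates noisy labels and still approaches the Bayes risk. In fixed dimension, the usual Sobolev kernels fail to do so (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas et al. (2023) found a remedy: add to the kernel a spike whose width shrinks with the sample size $n$. The resulting *spiky-smooth* interpolants are consistent and can be tuned to nearly the minimax rate. For wide neural networks, the spike becomes a small oscillation of the activation function.

A spiky-smooth kernel can have the same reproducing kernel Hilbert space (RKHS) $H^s$ as the kernel it repairs. As Haas et al. point out, the entire gain then comes from the constants of the norm equivalence. How large must these constants be? Could a cleverer kernel achieve the same risk with much smaller ones?

We answer both questions. Call the ratio of the two equivalence constants for the squared norms the *distortion* of a kernel. For $d\ge3$ or $s<d$, we prove that the best excess risk over the unit ball of $H^s$, among all kernels of distortion at most $\kappa$, has the exact order
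$$\kappa^{-\frac{d}{4s-d}}+n^{-\frac{2s}{2s+d}}.$$
The lower bound holds for every $s>d/2$ and assumes nothing about symmetries or eigenfunctions of the kernel. The upper bound is attained by a spiky-smooth kernel. Hence the form of the construction cannot be improved unless the kernel is allowed to see the data. We also determine what is gained by showing it the inputs:

| Cost of distortion $\kappa$ | General $s$ | Laplace kernel, ReLU NTK |
|---|---|---|
| Kernel fixed before sampling (sharp, Corollary 3) | $\kappa^{-d/(4s-d)}$ | $\kappa^{-d/(d+2)}$ |
| Kernel chosen from the inputs (sharp, Theorem 4) | $\kappa^{-d/(2s)}$ | $\kappa^{-d/(d+1)}$ |
| Earlier lower bound (Karhadkar et al., 2026) | $\kappa^{-d/(2s-d)}$ | $\kappa^{-d}$ |

Through the neural tangent kernel (NTK), these results give a sharp law for how much an activation function has to fluctuate (Theorem 5).

The main technical step is to constrain the posterior variance of an arbitrary kernel from both sides. A small risk forces this variance to be small, so that the spikes can be thin. It also forces it to be large, so that the smooth component is regularized. The two requirements are compatible only at large distortion.

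## 2 Setup and prerequisites

**Regression setup.** We fix $s>d/2$ and write
$$q=2s/d>1.$$
The following assumption is in force throughout.

- **(D)** $\Omega$ is a bounded Lipschitz domain in $\mathbb R^d$ or the sphere $\mathbb S^d$. The inputs $x_1,\dots,x_n$, $n\ge2$, are i.i.d. from a distribution $P_X$ on $\Omega$ whose density is bounded away from $0$ and $\infty$. The labels are $y_i=f^*(x_i)+\varepsilon_i$, with $f^*\in L_2(P_X)$ and independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.

**Notation.** We write $\|f\|$ for the $L_2(P_X)$ norm, so the excess risk of $f$ is $\|f-f^*\|^2$. We fix a standard Hilbert norm on $H^s=H^s(\Omega)$. Distances are Euclidean, and HS stands for Hilbert–Schmidt. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\Omega,s,\sigma$, the density bounds and any parameters shown as subscripts.

**Distortion.** A kernel has *distortion at most $\kappa$* if its RKHS $\mathcal H_k$ equals $H^s$ as a set and, after multiplying the kernel by a positive number,

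- **(K)** $\ \|f\|_k^2\le\|f\|_{H^s}^2\le\kappa\|f\|_k^2$ for all $f\in H^s$.

The rescaling does not change the interpolant.

**Minimum-norm interpolation.** Let $u_i$ be the function of least $\|\cdot\|_k$ norm with $u_i(x_j)=\delta_{ij}$. The interpolant is $\hat f=\sum_iy_iu_i$, and $\Pi f=\sum_if(x_i)u_i$ defines an orthogonal projection in $\mathcal H_k$. Put
$$V=\sum_{i=1}^n\|u_i\|^2,\qquad B=\sup_{\|f\|_{H^s}\le1}\|f-\Pi f\|^2.$$
Given the inputs, the expected excess risk is $\|f^*-\Pi f^*\|^2+\sigma^2V$. We denote the worst-case risk by
$$\mathcal E_n(k)=\sup_{\|f^*\|_{H^s}\le1}\mathbb E\|\hat f-f^*\|^2.$$

**Spiky-smooth kernels.** For $0<\gamma\le1$, let $\check k_\gamma$ be the reproducing kernel of the norm
$$\|f\|_{(\gamma)}^2=\gamma^{-d}\|f\|^2+\gamma^{2s-d}\|f\|_{H^s}^2.$$
On a domain, this norm is equivalent, uniformly in $\gamma$, to that of the Matérn kernel of order $s-d/2$ and bandwidth $\gamma$ (Appendix A). Let $\tilde k$ be the kernel of $H^s$. The spiky-smooth kernel with spike height $\rho$ and its norm are
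$$k_{\rho,\gamma}=\tilde k+\rho\check k_\gamma,\qquad \|f\|_{k_{\rho,\gamma}}^2=\min_{f=g+h}\Big(\|g\|_{H^s}^2+\rho^{-1}\|h\|_{(\gamma)}^2\Big).\tag{1}$$
By Cauchy–Schwarz, it satisfies (K) with $\kappa=1+\rho\gamma^{d-2s}$.

## 3 Related work

**Inconsistency results.** Rakhlin and Zhai (2019), Buchholz (2022) and Beaglehole et al. (2023) treat translation-invariant kernels with tuned bandwidth. Haas et al. (2023) prove inconsistency for all overfitting functions of nearly minimal norm when $s<3d/4$. For larger $s$, they prove inconsistency in expectation for dot-product kernels on the sphere. Li et al. (2024) and Yang (2025) give lower bounds for fixed kernels under embedding conditions.

The closest quantitative result is due to Karhadkar et al. (2026). In the Hilbert case with $s<3d/4$, they show that every interpolant whose norm is within a factor $C_{\rm norm}$ of the minimum has risk $\gtrsim C_{\rm norm}^{-2d/(2s-d)}$. Their class of estimators is larger than ours. Since (K) implies $C_{\rm norm}\le\sqrt\kappa$, their theorem gives the last row of the table.

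**Spectral analyses.** Bartlett et al. (2020) characterize the variance of interpolation by effective ranks when the features have independent sub-Gaussian coordinates. Mallinar et al. (2022) use a Gaussian model for kernels. Such assumptions fail for common kernels in fixed dimension (Barzilai and Shamir, 2024), and we do not use them.

**Tools.** Bump functions and the Gagliardo–Nirenberg inequality were brought to this problem by Rakhlin and Zhai (2019) and Buchholz (2022). The relation between the functions $u_i$ and the posterior variance is classical (Schaback, 1995). The integral of a squared kernel also drives the spectral bound of Haas et al. (2023, Proposition 5). Using a different bandwidth at each scale, as we do in Theorem 4, is familiar from multilevel interpolation (Floater and Iske, 1996).

## 4 A lower bound for all kernels of given distortion

**Theorem 1 (Small risk requires large distortion).** *Let $\eta\in(0,1)$. Let $k$ satisfy (K) and $k(x,x)\le\bar\rho$ for all $x$. The kernel may depend on $n$ and on the distribution, but not on the sample. Then, for every $f^*$, with probability at least $1-\eta$,*
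$$\min\Big\{V,\ \frac{\|\hat f-f^*\|^2}{\sigma^2}\Big\}+\frac1n\ \gtrsim_\eta\ \max\Big\{\kappa^{-\frac1{2q-1}},\ (\bar\rho\,n^{q-1})^{-\frac1q}\Big\}.\tag{2}$$

In words: no amount of data pushes the risk below the order $\kappa^{-d/(4s-d)}$. For bounded $\kappa$, the theorem gives inconsistency in probability for every $s>d/2$, including on domains with boundary. Haas et al. suggest both extensions after their Theorem 6.

**Proof idea.** Suppose $V\le\tau$, and let $p(x)$ be the posterior variance after $n-1$ points. A typical $u_i$ has height one, squared $L_2$ norm $O(\tau/n)$ and squared kernel norm $1/p$. This forces $p\lesssim\kappa(\tau/n)^{q-1}$. On the other hand, an estimator of variance $\tau$ cannot reproduce many more than $n\tau$ smooth bumps. The bumps that it misses remain in the posterior covariance, which forces $p\gtrsim n^{1-q}\tau^{-q}$. Together these give $\kappa\tau^{2q-1}\gtrsim1$. The full proof is in Appendix B. ∎

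## 5 Optimality of spiky-smooth kernels

### 5.1 A matching upper bound

Our upper bounds use one further assumption, which controls close pairs of inputs.

- **(S)** $d\ge3$ or $s<d$.

**Theorem 2 (Spiky-smooth kernels attain the lower bound).** *Assume (S). For $1/n\le\tau\le1$, set*
$$\lambda=(n\tau)^{-q},\qquad\rho=n\lambda,\qquad\gamma=(\tau/n)^{1/d}.\tag{3}$$
*Then $k_{\rho,\gamma}$ has distortion at most $1+\tau^{1-2q}$. Every fixed kernel whose norm is within a factor $C_0$ of the norm (1) satisfies*
$$\mathbb EV\lesssim_{C_0}\tau,\qquad\mathbb EB\lesssim_{C_0}\tau+\lambda.$$

**Proof idea.** Haas et al. take $\gamma\ll n^{-2/d}$, so that the Gram matrix of the spike is almost the identity. The spikes in (3) are wider, and about $n\tau$ of them overlap. We therefore count the large eigenvalues of the posterior covariance and show that the overlapping spikes contribute only $O(\tau)$. See Appendix C. ∎

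**Corollary 3 (The exact trade-off).** *Assume (S). For all $n\ge2$ and $\kappa\ge2$,*
$$\inf_{k\text{ of distortion}\le\kappa}\mathcal E_n(k)\ \asymp\ \kappa^{-\frac d{4s-d}}+n^{-\frac{2s}{2s+d}}.$$

Thus consistency is possible exactly when $\kappa\to\infty$, however slowly. The minimax rate is attainable, with no logarithmic factor, exactly when $\kappa\gtrsim n^{q(2q-1)/(q+1)}$.

**Remark (Spike height).** By the second term in (2), the minimax rate requires $\bar\rho\gtrsim n^{1/(q+1)}$, so optimal spikes grow with $n$. The vanishing value of $\rho_n$ in Theorem G.5 of Haas et al. is the ridge parameter of the averaged loss. It has to be multiplied by $n$ to give the spike height.

### 5.2 Kernels that see the inputs

Theorem 1 fails if the kernel may depend on the inputs, even when it never sees a label.

**Theorem 4 (Input-dependent kernels).** *Let $\eta\in(0,1)$.*

*(a) For each $\kappa\ge1$, with probability at least $1-\eta$, all kernels of distortion at most $\kappa$ simultaneously satisfy $V+1/n\gtrsim_\eta\kappa^{-1/q}$.*

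*(b) Assume (S) and fix $\epsilon>0$. Let $n\ge n_0(\epsilon,\eta)$ and $1/n\le\tau\le n^{-\epsilon}$. With probability at least $1-\eta$, the inputs determine a kernel of distortion $\lesssim\tau^{-q}$ with $V\lesssim_\eta\tau$ and $B\lesssim(n\tau)^{-q}$.*

The distortion needed for the minimax rate therefore drops to $n^{q^2/(q+1)}$.

**Proof idea.** A spiky-smooth kernel fits all residuals with spikes of one width. Once the inputs are known, we can split the label vector into frequency bands. Low bands have few dimensions, so they can use wide spikes at little cost in variance. High bands already have a large Sobolev norm, so they can use thin spikes at little cost in distortion. See Appendix D. ∎

## 6 How much does an activation function have to fluctuate?

Let $\Omega=\mathbb S^d$ and $s=(d+1)/2$. A two-layer network with activation $\phi$, standard Gaussian weights and zero-initialized biases has the infinite-width NTK (Jacot et al., 2018)
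$$\Theta_\phi(x,x')=1+\mathbb E[\phi(u)\phi(v)]+(1+t)\,\mathbb E[\phi'(u)\phi'(v)].$$
Here $t=\langle x,x'\rangle$, and $u,v$ are standard Gaussians with correlation $t$.

Following Haas et al., we take $\phi=\mathrm{ReLU}+\psi$. Let $\varphi$ be the standard Gaussian density. For $N\ge1$, let $\mathcal F_N$ be the set of Lipschitz functions $\psi$ such that $\psi'$ has locally bounded variation and
$$|\psi(0)|\le1,\qquad\|\psi'\|_\infty\le\tfrac14,\qquad\|\psi'\|_\infty\int\varphi\,\mathrm d|\psi''|\le N.$$
So $N$ bounds slope times average curvature. The slope bound prevents $\psi$ from removing the kink of the ReLU, as $\psi=-|x|/2$ would.

**Theorem 5 (Sharp law for fluctuations).** *For $d\ge2$ and all $n\ge2$, $N\ge1$,*
$$\inf_{\psi\in\mathcal F_N}\mathcal E_n(\Theta_{\mathrm{ReLU}+\psi})\ \asymp\ N^{-\frac d{d+2}}+n^{-\frac1{d+1}}.$$
*A triangle wave attains this order. Moreover, for every $d\ge1$, $\psi\in\mathcal F_N$, target $f^*$ and $n\ge n_0(\eta)$, the excess risk is at least $c_\eta$ times the right-hand side with probability at least $1-\eta$.*

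The proof is in Appendix E. Among fluctuations of slope at most $1/4$, reaching a small risk $\tau$ has the following costs, whatever the sample size:

- A sinusoid of amplitude $a$ and frequency $\omega\ge1$ needs $a^2\omega^3\gtrsim\tau^{-1-2/d}$.
- A piecewise linear fluctuation needs $\gtrsim\tau^{-1-2/d}$ kinks.

Even with unlimited curvature, the best rate is $n^{-1/(d+1)}$, whereas the minimax rate is $n^{-(d+1)/(2d+1)}$.

## 7 Conclusion

The equivalence constants between a kernel norm and the Sobolev norm determine the best possible risk of interpolation, up to constant factors. Spiky-smooth kernels are optimal among kernels fixed before sampling. Improving on them requires adaptation to the data, and adaptation to the inputs alone changes the exponent from $d/(4s-d)$ to $d/(2s)$.

**Future work.** We do not have matching upper bounds when $d\le2$ and $s\ge d$. Theorem 4(b) covers only polynomially growing distortion. Our network results concern infinite width, and we do not track how the constants depend on $d$.

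## A Sobolev norms at a given scale

**Lemma 6.** *Let $0<r\le1$, and let the finite set $Z\subset\Omega$ have at most $m\ge1$ points in each ball of radius $r$.*

*(a) $\sum_{z\in Z}f(z)^2\lesssim m\|f\|_{(r)}^2$ for all $f\in H^s$.*

*(b) $\|F\|_{(r)}^2\lesssim\sum_{|\alpha|\le\lceil s\rceil}r^{2|\alpha|-d}\|\partial^\alpha F\|^2$ for smooth $F$ on the ambient space.*

*(c) For $f\in H^s$ and $\gamma\le r$, there is $h$ with $h=f$ on $Z$ and $\|h\|_{(\gamma)}^2\lesssim m\|f\|_{(r)}^2$.*

*Proof.* Part (b) follows from the interpolation inequality between $L_2$ and $H^{\lceil s\rceil}$.

For (a) and (c), it suffices to work on $\mathbb R^d$ with Lebesgue measure. On a domain, we use Stein's extension operator. On the sphere, we use two charts and a smooth partition of unity. These operations are bounded on both $L_2$ and $H^s$, and they change $m$ by at most a constant factor.

On $\mathbb R^d$, we have $\|f\|_{(r)}^2\asymp r^{-d}\int(1+r^2|\xi|^2)^s|\mathcal Ff(\xi)|^2\,\mathrm d\xi$, where $\mathcal F$ is the Fourier transform. The kernel of the latter norm is the Matérn kernel $\Phi((x-x')/r)$, with $\Phi$ bounded and exponentially decaying. Its Gram matrix on $Z$ has absolute row sums $O(m)$, and hence operator norm $O(m)$. This is (a).

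For (c), let $f_1$ be the Fourier truncation of $f$ to $|\xi|\le1/\gamma$. Then
$$\|f-f_1\|_{(\gamma)}^2\lesssim\gamma^{2s-d}\|f\|_{H^s}^2\le\|f\|_{(r)}^2.$$
Let $\zeta$ be a smooth function that equals one on $Z$, is supported within distance $\gamma$ of $Z$, and satisfies $|\partial^\alpha\zeta|\lesssim\gamma^{-|\alpha|}$. Put $F_\alpha=\gamma^{|\alpha|}\partial^\alpha f_1$, so that $\|F_\alpha\|_{(r)}\lesssim\|f\|_{(r)}$. By (b) and (a),
$$\|\zeta f_1\|_{(\gamma)}^2\lesssim\sum_{|\alpha|\le\lceil s\rceil}\gamma^{-d}\int_{|v|\le\gamma}\sum_{z\in Z}F_\alpha(z+v)^2\,\mathrm dv\lesssim m\|f\|_{(r)}^2.$$
Take $h=\zeta f_1+f-f_1$. ∎

**Pointwise bounds.** Apply (a) to a single point with $r^{2s}=\mu\le1$, and use the Sobolev embedding for $\mu>1$. This gives
$$f(x)^2\lesssim\mu^{-1/q}\big(\|f\|^2+\mu\|f\|_{H^s}^2\big)\qquad\text{for all }\mu>0.\tag{4}$$
The choice $\mu=\|f\|^2/\|f\|_{H^s}^2$ yields the Gagliardo–Nirenberg inequality
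$$|f(x)|^{2q}\lesssim\|f\|^{2(q-1)}\|f\|_{H^s}^2.\tag{5}$$

**Bumps.** Fix a smooth function $\chi$ with values in $[0,1]$, equal to one for $|x|\le1$ and to zero for $|x|\ge2$. Given $D\ge1$, choose a maximal $D^{-1/d}$-separated set $\{z_j\}\subset\Omega$, and put
$$\chi_j=\chi\big(D^{1/d}(\cdot-z_j)\big),\qquad Sa=\sum_ja_j\chi_j.$$
There are $O(D)$ bumps. Their supports have bounded overlap and probability $O(1/D)$ each. At every point of $\Omega$, some bump equals one. Lemma 6(b) gives
$$\|Sa\|^2\lesssim|a|^2/D,\qquad\|Sa\|_{H^s}^2\lesssim D^{q-1}|a|^2.\tag{6}$$

Let $Y_j$ be the number of inputs in the support of $\chi_j$. For $K\ge1$, call $j$ *light* if $Y_j\le Kn/D$, and let $S_K$ be the restriction of $S$ to the light coordinates. Since $\sum_jY_j\lesssim n$, the supports of the other bumps have total probability $O(1/K)$. Bounded overlap gives $\sum_i(S_Ka)(x_i)^2\lesssim Kn|a|^2/D$. Also, $V$ is the squared HS norm of $y\mapsto\sum_iy_iu_i\in L_2(P_X)$. Hence, for any distinct inputs and any measurable $G\subseteq\Omega$, the HS norms into $L_2(G,P_X)$ satisfy
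$$\|S_K\|_{\rm HS}^2\ge P_X(G)-C/K,\qquad\|\Pi S_K\|_{\rm HS}^2\le CKnV/D.\tag{7}$$

## B Proof of Theorem 1

Write $b_*$ for the maximum on the right of (2). The core of the proof is deterministic.

**Lemma 7.** *Fix distinct $x_1,\dots,x_{n-1}$ and $\tau\ge1/n$. Let $G$ be the set of further points $x_n$ for which $V\le\tau$ and $\|u_n\|^2\le2\tau/n$. If $P_X(G)\ge\eta$, then $\tau\ge c_\eta b_*$.*

*Proof.* Let $\mathcal H_0\subset\mathcal H_k$ be the subspace of functions vanishing at $x_1,\dots,x_{n-1}$. Let $Q$ be the orthogonal projection onto it, $k_0$ its reproducing kernel, and $p(x)=k_0(x,x)$. Then
$$u_n=\frac{k_0(\cdot,x_n)}{p(x_n)},\qquad\|u_n\|_k^2=\frac1{p(x_n)}.\tag{8}$$

**Step 1: The posterior variance is small on $G$.** For $x_n\in G$, apply (5) to $u_n$ at $x_n$. By (K) and (8), we obtain $1\lesssim(\tau/n)^{q-1}\kappa/p(x_n)$. Also $p(x)\le k(x,x)$. Hence $p_G=\sup_Gp$ satisfies
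$$p_G\lesssim\min\{\kappa(\tau/n)^{q-1},\ \bar\rho\}.\tag{9}$$
Let $\iota:\mathcal H_0\to L_2(G,P_X)$ be the restriction map. Then $\iota\iota^*$ is the integral operator of $k_0$ on $G$. By (8) and the definition of $G$,
$$\|\iota\iota^*\|_{\rm HS}^2\le\int_G\|k_0(\cdot,x)\|^2\,\mathrm dP_X(x)\le2p_G^2\,\tau/n.\tag{10}$$

**Step 2: Many bumps are not reproduced.** Fix one $x_n\in G$, and take the bumps with $D=K^2n\tau\ge K^2$. For $f\in\mathcal H_k$,
$$Qf=f-\Pi f+(Qf)(x_n)\,u_n.$$
Thus $QS_K$ and $S_K-\Pi S_K$ agree on a subspace of codimension at most one. Restricting $S_K$ to this subspace lowers its squared HS norm by at most its squared operator norm, which is $O(1/D)$ by (6). So (7) shows that $T=\iota QS_K$ satisfies
$$\|T\|_{\rm HS}\ge(\eta-C/K)^{1/2}-(C/K)^{1/2}\ge\sqrt\eta/2$$
for a sufficiently large $K=K(\eta)$.

**Step 3: The posterior variance is large somewhere on $G$.** By (K) and (6), $\|QS_Ka\|_k^2\lesssim D^{q-1}|a|^2$. Hence $TT^*\preceq CD^{q-1}\iota\iota^*$. Since $TT^*$ has rank $O(D)$, Cauchy–Schwarz and (10) give
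$$\frac\eta4\le\operatorname{tr}TT^*\lesssim\sqrt D\,\|TT^*\|_{\rm HS}\lesssim D^{q-1/2}\,p_G\sqrt{\tau/n}\lesssim_\eta p_G\,n^{q-1}\tau^q.$$
Inserting (9) yields $\kappa\tau^{2q-1}\gtrsim_\eta1$ and $\bar\rho\,n^{q-1}\tau^q\gtrsim_\eta1$. ∎

*Proof of Theorem 1.* Put $\tau=c_{\eta/4}b_*/2$. If $\tau<1/n$, then (2) is immediate. Otherwise, suppose that $\mathbb P(V\le\tau)>\eta/2$.

Whenever $V\le\tau$, at least half of the indices satisfy $\|u_i\|^2\le2\tau/n$. By exchangeability,
$$\mathbb P\big(V\le\tau,\ \|u_n\|^2\le2\tau/n\big)>\eta/4.$$
By Fubini's theorem, some distinct $x_1,\dots,x_{n-1}$ have $P_X(G)\ge\eta/4$. This contradicts Lemma 7. So $V>\tau$ with probability at least $1-\eta/2$.

To pass to the risk, condition on the inputs and take a singular value decomposition of $y\mapsto\sum_iy_iu_i$. This gives
$$\sigma^{-2}\|\hat f-f^*\|^2\ge R:=\sum_js_j^2(g_j+b_j)^2,$$
where the $g_j$ are independent standard Gaussians, the $b_j$ are constants, and $\sum_js_j^2=V$. For $t>0$,
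$$\mathbb Ee^{-tR}\le\prod_j(1+2ts_j^2)^{-1/2}\le(2tV)^{-1/2}.$$
Markov's inequality with $t=1/(2\delta V)$ gives $\mathbb P(R\le\delta V)\le\sqrt{e\delta}$. Choose $\delta=\eta^2/(4e)$. ∎

## C Proofs of Theorem 2 and Corollary 3

We use the noncommutative Rosenthal inequality (Junge and Xu, 2008). For independent centered self-adjoint random matrices $X_i$ and an integer $a\ge1$, it states that
$$\mathbb E\operatorname{tr}\Big(\sum_iX_i\Big)^{2a}\le C_a\Big[\operatorname{tr}\Big(\sum_i\mathbb EX_i^2\Big)^a+\sum_i\mathbb E\operatorname{tr}X_i^{2a}\Big].$$
The constant is dimension-free, so the inequality extends to trace-class operators by finite-dimensional approximation.

**Lemma 8.** *Let $a\ge1$ and $\mu\ge n^{-q}$. There is a random subspace of $H^s$, of expected codimension $\lesssim_an(n\mu^{1/q})^{-a}$, on which*
$$\|g\|^2\le\frac4n\sum_{i<n}g(x_i)^2+\mu\|g\|_{H^s}^2.\tag{11}$$

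*Proof.* We may assume that $a$ is an integer. Equip $H^s$ with the squared norm $\|g\|^2+\mu\|g\|_{H^s}^2$. By (4), evaluation at $x_i$ is represented by a vector $z_i$ of squared norm at most $b=C\mu^{-1/q}\lesssim n$. The operator $\Sigma=\mathbb E\,z_i\otimes z_i$ satisfies $\Sigma\preceq\mathrm{Id}$ and $\operatorname{tr}\Sigma\le b$.

For $X_i=(\Sigma-z_i\otimes z_i)/(n-1)$, we have $\sum_{i<n}\mathbb EX_i^2\preceq2b\Sigma/n$, and each $X_i$ has trace norm at most $4b/n$. Hence
$$\mathbb E\operatorname{tr}\Big(\sum_{i<n}X_i\Big)^{2a}\lesssim_an(b/n)^a.$$
Up to a factor $4^a$, this bounds the expected number of eigenvalues of $\sum_{i<n}X_i$ above $1/2$. On the orthogonal complement of their eigenvectors,
$$\|g\|^2-\frac1{n-1}\sum_{i<n}g(x_i)^2\le\tfrac12\big(\|g\|^2+\mu\|g\|_{H^s}^2\big),$$
which implies (11). ∎

Now let $k$ be as in Theorem 2, and allow constants to depend on $C_0$. Define $\mathcal H_0,k_0,p$ as in Appendix B. Let $M$ be the positive operator on $\mathcal H_0$ with $\langle f,Mf\rangle_k=\|f\|^2$.

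**Lemma 9.** *$\mathbb E\operatorname{tr}M^j\lesssim_jn\tau\lambda^j$ for every real $j\ge2$, and $\mathbb E\|M\|_{\rm op}\lesssim\lambda+\tau$.*

*Proof.* Let $\nu(t)$ be the number of eigenvalues of $M$ above $t\lambda$. The minimizing decomposition $f=g+h$ in (1) is linear in $f$, and
$$\|g\|_{H^s}^2\lesssim\|f\|_k^2,\qquad\|h\|_{(\gamma)}^2\lesssim n\lambda\|f\|_k^2,\qquad\|h\|^2\lesssim\tau\lambda\|f\|_k^2.$$

**Step 1: Large eigenvalues.** Fix integers $t\ge a\ge1$. Call one of the first $n-1$ inputs *crowded* if at least $t$ others among them lie within distance $2\gamma$. The expected number of crowded inputs is at most
$$n(C\tau)^t/t!\lesssim_an(\tau/t)^a.$$
Every ball of radius $\gamma$ contains at most $t$ uncrowded inputs.

Consider those $f\in\mathcal H_0$ for which $h$ vanishes at the crowded inputs and $g$ lies in the subspace of Lemma 8 with $\mu=t\lambda$. By that lemma with exponent $aq$, these conditions have expected codimension $\lesssim_an(\tau/t)^a$. For such $f$, Lemma 6(a) gives
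$$\sum_{i<n}g(x_i)^2=\sum_{i<n}h(x_i)^2\lesssim tn\lambda\|f\|_k^2.$$
Together with (11), this implies $\|f\|^2\lesssim t\lambda\|f\|_k^2$. By the min-max principle and monotonicity of $\nu$,
$$\mathbb E\nu(t)\lesssim_an(\tau/t)^a\qquad\text{for all real }t\ge C_a.\tag{12}$$

**Step 2: Small eigenvalues.** Let $\nu_1(t)$ and $\nu_2(t)$ count the eigenvalues above $t\lambda$ of the form $\|\cdot\|^2$ relative to $\|\cdot\|_{H^s}^2$ and to $\rho^{-1}\|\cdot\|_{(\gamma)}^2$, respectively. By min-max, $\nu(Ct)\le\nu_1(t)+\nu_2(t)$.

The bound $\operatorname{tr}\Sigma\lesssim\mu^{-1/q}$ above holds for every $\mu>0$. With $\mu=t\lambda$, it gives $\nu_1(t)\le2\operatorname{tr}\Sigma\lesssim n\tau t^{-1/q}$. The second form has operator norm at most $\tau\lambda$, and trace $O(\rho)$ by Lemma 6(a). Hence $\int_0^\infty t\nu_2(t)\,\mathrm dt\lesssim\tau\rho/\lambda=n\tau$. It follows that
$$\int_0^Tt\nu(t)\,\mathrm dt\lesssim_Tn\tau\qquad\text{for every }T>0.$$

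**Step 3: Integration.** We have $\operatorname{tr}M^j=\lambda^j\int_0^\infty jt^{j-1}\nu(t)\,\mathrm dt$. Step 2 and (12) with $a>j$ give the first claim. With $a=2$,
$$\mathbb E\|M\|_{\rm op}\le\lambda C_2+\lambda\int_{C_2}^\infty\mathbb E\nu(t)\,\mathrm dt\lesssim\lambda+(n\tau)^{1-q}\tau\le\lambda+\tau.\qquad∎$$

**Lemma 10.** *Assume (S), and let $\gamma>0$ satisfy $n\gamma^d\le1$. Put*
$$W=\min\{\|b\|_{(\gamma)}^2:\ b(x_n)=1,\ b(x_i)=0\text{ for }i<n\}.$$
*Let $\mathcal C$ be the event that another input lies within distance $2\gamma$ of $x_n$. Then $W\lesssim1$ outside $\mathcal C$, and $\mathbb E[W^\beta1_{\mathcal C}]\lesssim n\gamma^d$ for some $\beta=\beta(s,d)>1$.*

*Proof.* We bound the norms of explicit competitors by Lemma 6(b). Outside $\mathcal C$, take $b=\chi((\cdot-x_n)/\gamma)$. On $\mathcal C$, write $\delta_i=|x_i-x_n|$ and $\delta=\min_{i<n}\delta_i$.

If $s<d$, take $b=\chi(2(\cdot-x_n)/\delta)$. Then $W\lesssim(\gamma/\delta)^{2s-d}$. Since $\mathbb P(\delta\le r)\lesssim nr^d$, every $\beta\in(1,d/(2s-d))$ works.

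If $d\ge3$, use the Lagrange product
$$b(x)=\chi\Big(\frac{x-x_n}\gamma\Big)\prod_{i<n:\ \delta_i\le2\gamma}\frac{\langle x-x_i,\,x_n-x_i\rangle}{\delta_i^2}.$$
On the support of $b$, the $i$-th affine factor and $\gamma$ times its gradient are bounded by $4\gamma/\delta_i$. The product rule gives $W\lesssim\prod_{\delta_i\le2\gamma}(C\gamma/\delta_i)^2$. For $1<\beta<d/2$,
$$\mathbb E\big[(C\gamma/\delta_i)^{2\beta}1_{\delta_i\le2\gamma}\mid x_n\big]\le C'\gamma^d.$$
Sum over the nonempty sets of neighbors, using independence given $x_n$. This yields $\mathbb E[W^\beta1_{\mathcal C}]\lesssim(1+C'\gamma^d)^{n-1}-1\lesssim n\gamma^d$. ∎

*Proof of Theorem 2.* The distortion bound follows from $\rho\gamma^{d-2s}=\tau^{1-2q}$. Since $f-\Pi f\in\mathcal H_0$ and $\|f-\Pi f\|_k\lesssim\|f\|_{H^s}$, we have $B\lesssim\|M\|_{\rm op}$. So Lemma 9 bounds the bias.

For the variance, put
$$v=u_n/\|u_n\|_k,\qquad\alpha=\langle v,Mv\rangle_k/\lambda,\qquad w=\rho/p(x_n).$$
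By (8) and exchangeability, $\mathbb EV=n\mathbb E\|u_n\|^2=\mathbb E[\alpha w]$. By minimality of $u_n$, we have $w=\rho\|u_n\|_k^2\lesssim W$.

The mean of $k_0(\cdot,x_n)\otimes k_0(\cdot,x_n)$ over $x_n$ is $M$. For $j\ge1$, Jensen's inequality and Lemma 9 therefore give
$$\mathbb E\frac{\alpha^j}w\le\frac{\mathbb E\big[p(x_n)\langle v,M^jv\rangle_k\big]}{\rho\lambda^j}=\frac{\mathbb E\operatorname{tr}M^{j+1}}{\rho\lambda^j}\lesssim_j\tau.\tag{13}$$
Outside $\mathcal C$, we have $\alpha w\lesssim\alpha/w$, and (13) applies with $j=1$. On $\mathcal C$, choose $j>1$ with $(j+1)/(j-1)=\beta$. Young's inequality, applied to the product $\alpha\cdot w^2$, gives
$$\alpha w\le\alpha^j/w+w^\beta.$$
Both terms contribute $O(\tau)$, by (13) and Lemma 10. ∎

*Proof of Corollary 3.* For the upper bound, apply Theorem 2 with $\tau=\max\{(\kappa-1)^{-1/(2q-1)},n^{-q/(q+1)}\}$, for which $\lambda\le\tau$.

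For the lower bound, Theorem 1 gives $\mathcal E_n(k)+1/n\gtrsim\kappa^{-1/(2q-1)}$. It remains to show the classical bound
$$\mathcal E_n(k)\gtrsim n^{-q/(q+1)},\tag{14}$$
which also absorbs the term $1/n$. For every sign vector $a$, the target $cD^{-q/2}Sa$ lies in the unit ball of $H^s$, by (6). Averaging over the signs gives
$$\mathcal E_n(k)\gtrsim D^{-q}\,\mathbb E\|S-\Pi S\|_{\rm HS}^2+\mathbb EV.$$
By (7) with $G=\Omega$ and a large constant $K$, we have $1\lesssim\|S-\Pi S\|_{\rm HS}^2+nV/D$. Choosing $D=n^{1/(q+1)}$ proves (14). ∎

## D Proof of Theorem 4

### D.1 Lower bound

Take the bumps with $1\le D\le n$, and let $r=(Kn)^{-1/d}$. Discard an input if it has a neighbor within distance $2r$, or if it lies in the support of a bump that is not light. Since $\mathbb EY_j^2\lesssim(n/D)^2$, the expected number of discarded inputs is at most
$$Cn^2r^d+\frac D{Kn}\sum_j\mathbb EY_j^2\lesssim\frac nK.$$
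For $K=K(\eta)$ large, the remaining set $Z$ has at least $n/2$ points with probability at least $1-\eta$.

On this event, consider any kernel satisfying (K). We have $\Pi\chi_j=\chi_j$ on $Z$ and $\|\Pi\chi_j\|_{H^s}^2\le\kappa\|\chi_j\|_{H^s}^2$. By Lemma 6(a), (6) and (7),
$$\frac n2\le\sum_{j\text{ light}}\sum_{z\in Z}(\Pi\chi_j)(z)^2\lesssim\sum_{j\text{ light}}\|\Pi\chi_j\|_{(r)}^2\lesssim_\eta\frac{n^2V}D+n\kappa\Big(\frac Dn\Big)^q.$$
Choose $D=c_\eta n\kappa^{-1/q}$, with $c_\eta$ small enough to absorb the last term. Then $V\gtrsim_\eta\kappa^{-1/q}$. If this $D$ is below one, the term $1/n$ already gives the claim. ∎

### D.2 Construction

Fix $\theta\in(1,q/(q-1))$, and let $L$ be the least integer with $2^{-\theta L}\le\tau$. Put
$$\lambda=(n\tau)^{-q},\qquad\rho_m=n\lambda2^{-qm},\qquad\gamma_m^d=2^{-\theta m}/n,\qquad r^{2s}=\rho_L/n.$$
Let $I$ and $\Lambda_m$ be the minimum-norm interpolation operators for $\|\cdot\|_{H^s}$ and $\|\cdot\|_{(\gamma_m)}$.

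**Step 1: A good event.** We have $r\le1$ and $nr^d=(\tau2^L)^{-1}\ge\frac12n^{\epsilon(1-1/\theta)}$. Hence, with probability $1-o(1)$, both of the following hold.

- Every ball of radius $r$ contains $O(nr^d)$ inputs, by Chernoff's inequality and a union bound over a net.
- Inequality (11) with $\mu=\rho_L/n$ holds on all of $H^s$, by Lemma 8 with large $a$.

We work on this event. For large $n$, all $\gamma_m$ are at most $r$. So Lemma 6(c) and (11) give, for all $y\in\mathbb R^n$,
$$\|\Lambda_my\|_{(\gamma_m)}^2\lesssim nr^d\|Iy\|_{(r)}^2\lesssim|y|^2+\rho_L\|Iy\|_{H^s}^2.\tag{15}$$

**Step 2: Frequency bands.** Let $\mathbf K$ be the Gram matrix of $\tilde k$, so that $\|Iy\|_{H^s}^2=y^\top\mathbf K^{-1}y$. Split $\mathbb R^n$ into spectral subspaces of $\mathbf K$:

- $E_0$ for the eigenvalues above $\rho_0$;
- $E_m$ for those in $(\rho_m,\rho_{m-1}]$, where $1\le m\le L$;
- $E_{L+1}$ for the remaining ones.

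The $i$-th diagonal entry of $\mathbf K(\mathbf K+\rho_m)^{-1}$ equals
$$\sup_{g\neq0}\frac{g(x_i)^2}{\sum_jg(x_j)^2+\rho_m\|g\|_{H^s}^2}.$$
For $m\le L$, this is $O(\tau2^m)$ by (11) and (4). Taking the trace gives $\dim E_m\lesssim n\tau2^m$. Write $y^{(m)}$ for the component of $y$ in $E_m$, and define the linear interpolation operator
$$Ay=Iy^{(0)}+\sum_{m=1}^{L+1}\Lambda_my^{(m)}.$$

**Step 3: Distortion.** Let $y=(f(x_i))_i$ and $\Pi f=Ay$. Each $Iy^{(m)}$ is an orthogonal projection of $f$ in $H^s$. For $m\ge1$, (15) thus gives
$$\|\Lambda_my^{(m)}\|_{(\gamma_m)}^2\lesssim\rho_{m-1}\|f\|_{H^s}^2.\tag{16}$$
Since $\gamma_m^{d-2s}\rho_{m-1}\asymp\tau^{-q}2^{-m(q-\theta(q-1))}$ decays geometrically, the triangle inequality yields $\|\Pi f\|_{H^s}^2\lesssim\tau^{-q}\|f\|_{H^s}^2$. Consequently,
$$\|f\|_k^2=\|\Pi f\|_{H^s}^2+\|f-\Pi f\|_{H^s}^2$$
lies between $\frac12\|f\|_{H^s}^2$ and $C\tau^{-q}\|f\|_{H^s}^2$. It defines a kernel of distortion $O(\tau^{-q})$. The first summand is the same for all interpolants of $y$, so the minimum-norm interpolant is $Ay$.

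**Step 4: Bias.** Let $\|f\|_{H^s}\le1$. Then $|y-y^{(0)}|^2\le\rho_0$, and (11) gives $\|f-Iy^{(0)}\|^2\lesssim\lambda$. By (16), $\|\Lambda_my^{(m)}\|^2\lesssim\gamma_m^d\rho_{m-1}\lesssim\lambda2^{-m}$. Hence $B\lesssim\lambda$.

**Step 5: Variance.** We sum $\|Av\|^2$ over an orthonormal eigenbasis of $\mathbf K$. For $v\in E_0$, (11) gives $\|Av\|^2\lesssim1/n$. For $v\in E_m$ with $1\le m\le L$, (15) gives $\|Av\|^2\lesssim\gamma_m^d$. These bands contribute $\lesssim\tau\sum_m2^{(1-\theta)m}\lesssim\tau$.

The last band contributes at most the squared HS norm of $\Lambda_{L+1}$ into $L_2(P_X)$. By Lemma 10, its expectation is $\lesssim n\gamma_{L+1}^d\le\tau$. Markov's inequality gives $V\lesssim_\eta\tau$. ∎

## E Proof of Theorem 5

Here $q=1+1/d$. Norms and inner products of functions on $\mathbb R$ refer to the standard Gaussian measure. By the *energy* of a function in a set of degrees, we mean the sum of its squared normalized Hermite coefficients of those degrees.

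**Step 1: From Hermite coefficients to eigenvalues.** Let $c_i$ be the Hermite coefficients of $\phi'$. The coefficient of $\phi$ of degree $i+1$ is $c_i/\sqrt{i+1}$, and that of degree zero is bounded. So the Taylor coefficients of $\Theta_\phi$ are comparable to those of $1+\sum_ic_i^2(t^i+t^{i+1})$.

On spherical harmonics of degree $\ell$, the kernel $t^i$ has eigenvalue zero unless $i-\ell$ is even and nonnegative. In that case, its eigenvalue for the uniform distribution is (Azevedo and Menegatto, 2014)
$$\frac{\Gamma(\frac{d+1}2)\,i!}{2^i\,(\frac{i-\ell}2)!\;\Gamma(\frac{i+\ell+d+1}2)}\asymp(i+1)^{-\frac{d-1}2}\,2^{-i}\binom i{(i-\ell)/2}.$$
By standard binomial estimates, the eigenvalues $\mu_\ell$ of $\Theta_\phi$ satisfy
$$\sum_{i\ge\ell^2}\frac{c_i^2}{(i+1)^{d/2}}\lesssim\mu_\ell\lesssim1_{\ell=0}+\sum_{i\ge0}\frac{c_i^2\,e^{-c\ell^2/(i+1)}}{(i+1)^{d/2}}.\tag{17}$$
The space $H^s(\mathbb S^d)$ corresponds to eigenvalues of order $(1+\ell)^{-d-1}$ (Haas et al., 2023, Lemma B.1).

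We also need a localization fact. The squared moduli of the Hermite coefficients of $e^{\mathrm i\xi x}$ are the Poisson$(\xi^2)$ probabilities. Therefore,
$$\sin(\xi x)\text{ has energy at most }2e^{-c\xi^2}\text{ outside the degrees }[\xi^2/2,\,2\xi^2].\tag{18}$$

**Step 2: Curvature bounds the distortion.** We use the noise sensitivity argument of Ledoux (1994). Let $g$ be bounded and of locally bounded variation, with Hermite coefficients $g_i$. Let $u_\vartheta=u\cos\vartheta+u'\sin\vartheta$ for independent standard Gaussians $u,u'$. By Rice's formula, a level $b$ lies between $u_0$ and $u_\vartheta$ with probability at most $\vartheta\varphi(b)$. Hence
$$2\sum_ig_i^2(1-\cos^i\vartheta)=\mathbb E\big(g(u_0)-g(u_\vartheta)\big)^2\le2\vartheta\|g\|_\infty\int\varphi\,\mathrm d|g'|.$$
Taking $\vartheta=1/\omega$ with $\omega\ge1$ gives
$$\sum_{i\ge\omega^2}g_i^2\lesssim\omega^{-1}\|g\|_\infty\int\varphi\,\mathrm d|g'|.\tag{19}$$
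Apply this to $1_{x>0}$ and to $\psi'$, and sum (17) over dyadic blocks. For $\psi\in\mathcal F_N$, we obtain $\mu_\ell\lesssim N(1+\ell)^{-d-1}$.

**Step 3: The kink survives.** Choose an odd Schwartz function $\zeta$ whose Fourier transform is supported in some set $1\le|\xi|\le R$, such that
$$\int_0^\infty\zeta>\tfrac14\int_{\mathbb R}|\zeta|.$$
To obtain one, start from $xe^{-x^2}$, for which the ratio of the two integrals is $1/2$. This function has mean zero, so its smooth band-pass truncations converge to it in $L_1$. Take a close truncation and rescale it.

Let $F=\zeta(\omega\,\cdot)$. Since $\|\psi'\|_\infty\le1/4$, for all $\omega$ above an absolute constant $\omega_0$ we have
$$\langle\phi',F\rangle\ge\frac1\omega\int\Big(1_{x>0}\,\zeta(x)-\tfrac14|\zeta(x)|\Big)\varphi(x/\omega)\,\mathrm dx\gtrsim\frac1\omega,\qquad\|F\|^2\lesssim\frac1\omega.$$
By (18), $F$ has energy $O(e^{-c\omega^2})$ outside $[\omega^2/2,2R^2\omega^2]$. After enlarging $\omega_0$, Cauchy–Schwarz shows that $\phi'$ has energy $\gtrsim1/\omega$ inside this band. With $\omega=\max\{2\ell,\omega_0\}$, (17) gives
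$$\mu_\ell\gtrsim(1+\ell)^{-d-1}.$$

So a fixed multiple of $\Theta_\phi$ satisfies (K) with $\kappa\lesssim N$, and it has $\bar\rho\lesssim1$. Theorem 1 now gives the lower bounds. The term $1/n$ is negligible for $n\ge n_0(\eta)$, and in the bound on $\mathcal E_n$ it is absorbed by (14).

**Step 4: The triangle wave.** Let $d\ge2$, so that (S) holds. For a large constant $C_*$, put
$$\tau=\min\big\{1,\ C_*(N^{-d/(d+2)}+n^{-1/(d+1)})\big\},$$
and define $\lambda,\rho,\gamma$ by (3). Then $\lambda\le\tau$. If $\tau=1$, the norm (1) is uniformly equivalent to the $H^s$ norm, and Theorem 2 applies to $\psi=0$.

Otherwise, take $\psi(0)=0$ and
$$\psi'(x)=\sqrt\rho\,\operatorname{sign}\sin(x/\gamma)=\frac{4\sqrt\rho}\pi\sum_{j\text{ odd}}\frac{\sin(jx/\gamma)}j.$$
We have $\rho\le C_*^{-q}$, and slope times curvature is $\lesssim\rho/\gamma=\tau^{-1-2/d}$. Hence $\psi\in\mathcal F_N$ for large $C_*$. Also $\rho\ge\gamma$. Since $\tau<1$ forces $n>C_*^{d+1}$, we may assume that $\gamma$ is small.

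By Theorem 2, it suffices to prove that the eigenvalues match the norm (1), that is,
$$\mu_\ell\asymp(1+\ell)^{-d-1}+\rho\gamma^d(1+\gamma\ell)^{-d-1}.\tag{20}$$

For the upper bound, (18) shows that $\psi'$ has energy $O(\rho e^{-c/\gamma^2})$ below degree $\gamma^{-2}/2$. By (19), it has energy $O(\rho/(\gamma\omega))$ above degree $\omega^2$. Summing (17) over dyadic blocks bounds its contribution by the second term of (20). The ReLU contributes the first term.

For the lower bound, Step 3 supplies the first term. For the second, let $J=\lceil1+2\gamma\ell\rceil$, $\omega=J/\gamma\ge2\ell$, and
$$F(x)=\sum_{j\text{ odd},\ J\le j\le2J}\sin(jx/\gamma).$$
For $a,b>0$ and a standard Gaussian $u$,
$$\mathbb E[\sin(au)\sin(bu)]=\tfrac12\big(e^{-(a-b)^2/2}-e^{-(a+b)^2/2}\big)\ge0,\qquad\mathbb E[\sin(au)1_{u>0}]\ge0.$$
The first identity gives $\|F\|^2\lesssim J$. All terms in the expansion of $\langle\phi',F\rangle$ are nonnegative, and the diagonal terms alone give $\langle\phi',F\rangle\gtrsim\sqrt\rho$.

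By (18), the part of $F$ outside the degrees $[\omega^2/2,8\omega^2]$ has norm $O(Je^{-cJ^2/\gamma^2})$. For small $\gamma$, this is negligible compared with $\sqrt\rho\ge\sqrt\gamma$, uniformly in $J$. Thus $\phi'$ has energy $\gtrsim\rho/J$ in this band, and (17) gives $\mu_\ell\gtrsim\rho\gamma^dJ^{-d-1}$. This proves (20). ∎
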